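# Underdamped Langevin MCMC with a shared seed: The price of stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We run the underdamped Langevin diffusion on two different smooth, strongly log-concave targets with the same Brownian motion, and ask how far apart the two samples land. If the targets are well conditioned and differ by $J$ in symmetrized relative entropy, the worst-case squared distance at friction $\gamma$ is of order $J+d^{1/4}J^{3/4}/\gamma$. The first term is the one in Talagrand's inequality. The second is caused by inertia.

No fast sampler can avoid such a loss. Suppose that a sampler is $\varepsilon$-accurate, and that its output, for a shared seed, moves by at most $\varepsilon$ whenever $J\le\eta$. We show that it needs $\tilde\Omega(\sqrt{d\eta}/\varepsilon^2)$ gradient queries. A discretization of the underdamped diffusion, with the friction tuned to $\eta$, attains this bound at every cost between $d^{1/3}/\varepsilon^{2/3}$ and $\sqrt d/\varepsilon$, provided $\varepsilon\ge d^{-1/4}$.

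## 1 Introduction

Our object of study is a pair of underdamped Langevin diffusions in $\mathbb R^{2d}$, with different potentials and a common Brownian motion:
$$
\begin{aligned}
dv_t&=-\gamma v_t\,dt-\nabla f(x_t)\,dt+\sqrt{2\gamma}\,dB_t, & dx_t&=v_t\,dt,\\
dw_t&=-\gamma w_t\,dt-\nabla g(y_t)\,dt+\sqrt{2\gamma}\,dB_t, & dy_t&=w_t\,dt .
\end{aligned}\tag{1}
$$
The potentials are $m$-strongly convex and $L$-smooth. For $f=g$ and $\gamma=2\sqrt L$, Cheng, Chatterji, Bartlett and Jordan [1] proved that the two solutions merge exponentially fast. From this they obtained a sampler for $\pi_f\propto e^{-f}$ that takes $\tilde O(\sqrt d/\varepsilon)$ steps.

Their theorem says that the sample forgets its starting point. It is therefore a function of only two things, the noise and the potential, and a single Brownian path produces a sample from every target at once. We ask how this sample depends on the potential:

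> If two targets are statistically almost indistinguishable, does the same seed give almost the same sample?

One relies on this property when comparing two models by common random numbers, or when repeating a computation with a slightly perturbed likelihood. We find that the overdamped diffusion has it, with the best possible constant, and that momentum weakens it by a power of the dimension. We also find that every sampler that gains the same speed must give up as much stability.

### 1.1 Related Work

The usual perturbation bounds for Langevin dynamics measure the change in the drift [2, 3, 4]. For (1), that argument bounds $\mathbb E|x-y|^2$ by a multiple of $\mathbb E|\nabla f-\nabla g|^2/m^2$, a relative Fisher information. Fisher information also appears in the stability bound for the Kim–Milman map [5].

Talagrand's inequality [6] needs only relative entropy, but it chooses a separate coupling for each pair of measures. Monotone and triangular transport maps from a common source satisfy entropy bounds for all pairs simultaneously [7, 8]. These are the closest predecessors of our overdamped bound. They do not concern diffusions or query complexity.

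The rate in [1] has been improved many times. The randomized midpoint method needs $\tilde O(d^{1/3}/\varepsilon^{2/3})$ queries [9], which is optimal for following the path of (1) [10]. Other samplers need $\tilde O(d^{1/5})$ queries [11], or $d^{o(1)}$ at constant total variation error and $L=2m$ [12]. In that last setting, a polynomial lower bound must therefore ask for more than accuracy. The overdamped Euler scheme is now also known to achieve $\tilde O(\sqrt d/\varepsilon)$ [13].

In optimization, trade-offs between speed and stability are studied in [14, 15]. Sharing the seed between two runs follows the definition of replicability in [16]. We know of no earlier trade-off of this kind for log-concave sampling.

### 1.2 Contributions

We prove an exact identity: the cost of the coupling (1), measured in Bregman divergence, equals the symmetrized relative entropy of the targets plus $\mathbb E|v-w|^2$. We show that this kinetic term is governed by half a derivative of $g-f$, with constants independent of the dimension and the condition number. This replaces the Fisher information bound by a sharp one.

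We then determine the query complexity of stable sampling, up to logarithms and the condition number. The lower bound applies to arbitrary adaptive algorithms, which need not simulate any diffusion.

### 1.3 Organization of the Paper

Section 2 gives the algorithm and the two complexity bounds. Section 3 analyzes the pair (1), Section 4 bounds the discretization error, and Section 5 combines them. The kinetic estimate and the lower bound are proved in the appendices.

### 1.4 Notation and Definitions

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2$ norm of a function or random vector. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\asymp$ means equality up to such constants.

#### 1.4.1 Assumptions on the Potentials

Potentials are twice continuously differentiable and satisfy

**(A)** $\;mI\preceq\nabla^2f\preceq LI$, where $m>0$.

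Put $\kappa=L/m$. Algorithms are run on the convex class $\mathcal F$ of potentials that satisfy (A) and $|\nabla f(0)|\le\sqrt{md}$. We use the standard bounds $\mathbb E_{\pi_f}|\nabla f|^2\le Ld$ and, for $f\in\mathcal F$, $\mathbb E_{\pi_f}|x|^2\le4d/m$.

#### 1.4.2 Distances Between Targets

Let $W_2$ be the 2-Wasserstein distance. With $u=g-f$, define
$$
J(f,g)=\mathrm{KL}(\pi_f\|\pi_g)+\mathrm{KL}(\pi_g\|\pi_f)=\mathbb E_{\pi_f}u-\mathbb E_{\pi_g}u .
$$
The operator $\Lambda_f=-\Delta+\langle\nabla f,\nabla\rangle$ is nonnegative and self-adjoint on $L^2(\pi_f)$. We set
$$
S_f(u)=\langle u,\Lambda_f^{1/2}u\rangle_{L^2(\pi_f)} .
$$
This is the squared Sobolev seminorm of order $1/2$. It lies halfway between $\mathrm{Var}_{\pi_f}(u)$ and the Fisher information $\|\nabla u\|^2=\langle u,\Lambda_fu\rangle$. Finally, let $D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$.

#### 1.4.3 Stationary Solutions

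Let $B$ be a two-sided Brownian motion and let $\gamma\ge2\sqrt L$. For two solutions with the same potential and noise, Theorem 5 of [1] shows that the expectation of
$$
|x_t-y_t|^2+\big|x_t-y_t+\tfrac2\gamma(v_t-w_t)\big|^2
$$
decays exponentially. (Apply it with smoothness constant $\gamma^2/4$ and rescale time.)

Hence solutions started from $\pi_f\otimes N(0,I)$ at time $-T$ converge in $L^2$ as $T\to\infty$. The limit is a stationary solution, determined by the past increments of $B$. From now on, (1) denotes this jointly stationary pair.

#### 1.4.4 Stable Samplers

A sampler $A$ draws a seed $\omega$, adaptively queries $(f,\nabla f)$, and returns $A(f)=A(f,\omega)\in\mathbb R^d$. All its rules are measurable. We call it **$(\varepsilon,\eta)$-stable** if, for all $f,g\in\mathcal F$,

1. $m\,W_2^2(\mathrm{Law}\,A(f),\pi_f)\le\varepsilon^2$;
2. $m\,\mathbb E_\omega|A(f,\omega)-A(g,\omega)|^2\le\varepsilon^2$ whenever $J(f,g)\le\eta$.

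A larger $\eta$ is a stronger requirement. Translates of $N(0,I/m)$ satisfy $mW_2^2=J$, so $\eta$ cannot exceed order $\varepsilon^2$.

## 2 Results

### 2.1 Algorithm

Let $a(t)=(1-e^{-\gamma t})/\gamma$. A *flight* of duration $t$ solves the first line of (1) with the gradient removed. From $(x,v)$, it produces a Gaussian vector with mean and covariance
$$
\begin{pmatrix}x+a(t)v\\ e^{-\gamma t}v\end{pmatrix},\qquad
\begin{pmatrix}2\gamma\int_0^ta(s)^2ds&\gamma a(t)^2\\ \gamma a(t)^2&1-e^{-2\gamma t}\end{pmatrix}\otimes I .
$$

> **Algorithm 1.** *Input:* friction $\gamma$, step size $\delta$, number of steps $n$.
>
> Start at $(x,v)=(0,0)$. For $k=0,\dots,n-1$:
> 1. Draw $s_k$ uniformly from $[0,\delta]$ and fly for time $s_k$.
> 2. Replace $v$ by $v-\delta\nabla f(x)$.
> 3. Fly for time $\delta-s_k$.
>
> Return the final position $x^{(n)}$.

This is a one-gradient form of the randomized midpoint method [9, 17]. What matters here is the choice of friction. The seed consists of $B$ and the independent times $s_k$.

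### 2.2 Main Result

**Theorem 1.** *There are absolute constants $c_*,C_*>0$ with the following property. Let $0<\varepsilon\le1$ and $0<\eta\le c_*\varepsilon^2$, and set*
$$
\gamma=\sqrt L\max\Big\{3,\frac{C_*d^{1/4}\eta^{3/4}}{\varepsilon^2}\Big\},\qquad
\delta=c_*\min\Big\{\frac1\gamma,\Big(\frac{\gamma\varepsilon^2}{L^2d}\Big)^{1/3}\Big\},\qquad
n=\Big\lceil\frac{\gamma}{m\delta}\log\frac{C_*d}{\varepsilon^2}\Big\rceil .
$$
*Then Algorithm 1 is $(\varepsilon,\eta)$-stable, and its number of gradient queries is*
$$
n\le C\kappa\left(\frac{\sqrt{d\eta}}{\varepsilon^2}+\frac{d^{1/3}}{\varepsilon^{2/3}}\right)\log\frac{2d}\varepsilon .
$$

**Remark 2.** The first term dominates when $\eta\ge\varepsilon^{8/3}d^{-1/3}$. At that threshold the friction is of order $\sqrt L$, as in [1]. At the other end, $\eta\asymp\varepsilon^2$, the friction is of order $\sqrt L\,d^{1/4}/\sqrt\varepsilon$ and the cost is $\tilde O(\kappa\sqrt d/\varepsilon)$.

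#### 2.2.1 A Matching Lower Bound

**Theorem 3** (Proved in Appendix B). *Let $\kappa\ge3$, let $d$ exceed an absolute constant, and let $1/d\le\eta\le\varepsilon^2\le1$. If an $(\varepsilon,\eta)$-stable sampler makes at most $N$ queries in expectation on each $f\in\mathcal F$, then*
$$
N\ge\frac{c}{\sqrt{\log d}}\cdot\frac{\sqrt{d\eta}}{\varepsilon^2}.
$$

**Remark 4.** For fixed $\kappa\ge3$, the query complexity of stable sampling is therefore
$$
\tilde\Theta\big(\sqrt{d\eta}/\varepsilon^2\big)\qquad\text{whenever}\qquad\max\{d^{-1},\varepsilon^{8/3}d^{-1/3}\}\le\eta\le c_*\varepsilon^2 .
$$
In particular, $\sqrt d/\varepsilon$ is the optimal rate under the strongest stability requirement. In the other direction, at constant accuracy, every sampler with $d^{o(1)}$ queries is moved a constant distance by some change of target with $J\le d^{-1+o(1)}$.

## 3 Stability of the Continuous-Time Process

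We measure the coupling (1) by
$$
\mathcal C=\mathbb E\big[D_f(y_0,x_0)+D_g(x_0,y_0)\big].
$$
By (A), $m\|x_0-y_0\|^2\le\mathcal C\le L\|x_0-y_0\|^2$.

**Theorem 5.** *Let $f,g$ satisfy (A), let $\gamma\ge2\sqrt L$, and write $u=g-f$ and $J=J(f,g)$. Then*
$$
\mathcal C=J+\mathbb E|v_0-w_0|^2. \tag{2}
$$
*Moreover,*
$$
\sqrt{\mathcal C}\le\frac{\sqrt J+\sqrt{5S_f(u)/\gamma}}{1-\sqrt{2L}/\gamma},
\qquad
\mathcal C\ge\frac{S_f(u)}{4\gamma}-\mathrm{Var}_{\pi_f}(u). \tag{3}
$$
*For stationary overdamped diffusions driven by the same noise, $\mathcal C=J$.*

**Remark 6.** In the overdamped case, one coupling gives $m\,\mathbb E|x_0-y_0|^2\le J$ for all pairs of targets, with equality for translates of $N(0,I/m)$. In the underdamped case,
$$
\mathcal C\asymp J+S_f(u)/\gamma
$$
whenever $\mathrm{Var}_{\pi_f}(u)\le CJ$. By Lemma 10, this holds for example if $\sup|u|\le1$.

Smoothness turns the half derivative into a power of the dimension.

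**Corollary 7.** *Under the assumptions of Theorem 5,*
$$
m\,\mathbb E|x_0-y_0|^2\le C\Big(J+\frac{\sqrt L}{\gamma}\,d^{1/4}J^{3/4}\Big). \tag{4}
$$
*Conversely, for every $d$ and $k\ge1$ there is a pair with $\kappa=3$ and $J\asymp d/k^4$ for which the reverse inequality holds, with another absolute constant, for all $\gamma\ge2\sqrt L$.*

**Proof.** Let $f_t=f+tu$. By Lemma 10, $J=\int_0^1\mathrm{Var}_{\pi_{f_t}}(u)\,dt$, so we may fix $t$ with $\mathrm{Var}_{\pi_{f_t}}(u)=J$. The same lemma and Cauchy–Schwarz give
$$
\sqrt{J(f_t,f)}+\sqrt{J(f_t,g)}\le\sqrt J .
$$
Apply (3) to the pairs $(f_t,f)$ and $(f_t,g)$, whose differences are $-tu$ and $(1-t)u$. The triangle inequality yields
$$
m\|x_0-y_0\|^2\le C\big(J+S_{f_t}(u)/\gamma\big).
$$
Work in $L^2(\pi_{f_t})$ and put $\mathcal I=\|\nabla u\|^2$. The integrated Bochner formula gives
$$
\|\Lambda_{f_t}u\|^2=\mathbb E|\nabla^2u|_F^2+\mathbb E\langle\nabla u,\nabla^2f_t\nabla u\rangle\le L^2d+L\mathcal I .
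$$
Thus $\mathcal I^2\le J(L^2d+L\mathcal I)$, and so $\mathcal I\le L(J+\sqrt{dJ})$. Since $S_{f_t}(u)\le\sqrt{J\mathcal I}$, we obtain (4).

For the converse, take $m=1/2$, $L=3/2$ and
$$
f(x)=\frac{|x|^2}2,\qquad u(x)=\frac1{2k^2}\sum_{i=1}^d\cos(kx_i).
$$
Each $\pi_{f_t}$ is a product measure whose factors have densities comparable to that of $N(0,1)$. Hence $J\asymp\mathrm{Var}_{\pi_f}(u)\asymp d/k^4$. Under $\pi_f$ we also have $\|\nabla u\|^2\asymp d/k^2$ and $\|\Lambda_fu\|^2\le Cd$. Hölder's inequality for the spectral measure of $u$ gives
$$
S_f(u)\ge\frac{\|\nabla u\|^3}{\|\Lambda_fu\|}\ge\frac{cd}{k^3}\asymp d^{1/4}J^{3/4}.
$$
Now (2) and (3) imply $\mathcal C\ge c(J+d^{1/4}J^{3/4}/\gamma)$. ∎

For example, take $k=d^{3/10}$. Then $J\asymp d^{-1/5}$, so the targets become indistinguishable as $d$ grows, and the overdamped samples merge. At the friction of [1], the mean squared distance between the underdamped samples grows like $d^{1/10}$.

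**Proof of Theorem 5.** Put $z_t=x_t-y_t$ and $\psi_t=v_t-w_t$. The noise cancels, so
$$
\dot z=\psi,\qquad\dot\psi=-\gamma\psi-\big(\nabla f(x)-\nabla g(y)\big).
$$

**Step 1.** We have
$$
\frac d{dt}\Big[\langle z,\psi\rangle+\frac\gamma2|z|^2\Big]=|\psi|^2-\langle z,\nabla f(x)-\nabla g(y)\rangle .
$$
By stationarity, the right side has mean zero. By the definition of the Bregman divergence,
$$
\langle z,\nabla f(x)-\nabla g(y)\rangle=D_f(y,x)+D_g(x,y)-u(x)+u(y),
$$
which has mean $\mathcal C-J$. This proves (2). For overdamped diffusions, $\dot z=-(\nabla f(x)-\nabla g(y))$, and stationarity of $|z|^2$ gives $\mathcal C-J=0$.

**Step 2.** Solving the equation for $\psi$ gives
$$
\psi_0=\int_{-\infty}^0e^{\gamma t}\nabla u(x_t)\,dt-\int_{-\infty}^0e^{\gamma t}\big(\nabla g(x_t)-\nabla g(y_t)\big)dt .
$$
Let $\rho$ be the $L^2$ norm of the first integral. Convexity and smoothness give $|\nabla g(x)-\nabla g(y)|^2\le2LD_g(x,y)$. Therefore
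$$
\big|\,\|\psi_0\|-\rho\,\big|\le\frac{\sqrt{2L\mathcal C}}\gamma\le\sqrt{\mathcal C/2}.
$$
By (2), $\|\psi_0\|\le\sqrt{\mathcal C}\le\sqrt J+\|\psi_0\|$. It follows that
$$
\big(1-\sqrt{2L}/\gamma\big)\sqrt{\mathcal C}\le\sqrt J+\rho,\qquad\rho^2\le3\mathcal C .
$$

**Step 3.** By stationarity,
$$
\gamma\rho^2=\int_0^\infty e^{-\gamma t}\,\mathbb E\langle\nabla u(x_0),\nabla u(x_t)\rangle\,dt .
$$
Lemma 9 in Appendix A places this integral between $\frac56S_f(u)-3\gamma\mathrm{Var}_{\pi_f}(u)$ and $5S_f(u)$. Together with Step 2, this proves (3). ∎

## 4 Discretization Analysis

We need a pathwise error bound with the correct dependence on a large friction.

**Theorem 8.** *Let $f\in\mathcal F$, $\gamma\ge3\sqrt L$ and $\gamma\delta\le1/2$. Drive Algorithm 1 and the stationary solution by the same Brownian motion. Then*
$$
m\,\mathbb E|x^{(n)}-x_{n\delta}|^2\le Cd\,e^{-n\delta m/\gamma}+C\,\frac{\delta^3L^2d}{\gamma}.
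$$

**Proof.** Put $h=\delta/\gamma$ and $\mathcal E=\delta^3L^2d/\gamma$. Let $p_k$ and $q_k$ be the errors (algorithm minus diffusion) at time $k\delta$ in the coordinates $x+v/\gamma$ and $v/\gamma$. The position error is $p_k-q_k$.

Let $t_k=k\delta+s_k$, and let $\hat x_k$ be the query point. Then
$$
\hat x_k-x_{t_k}=p_k-e^{-\gamma s_k}q_k+r_k,\qquad r_k=\int_0^{s_k}a(s_k-t)\nabla f(x_{k\delta+t})\,dt .
$$
Write $F_k=\nabla f(\hat x_k)-\nabla f(x_{t_k})=H_k(\hat x_k-x_{t_k})$, where $mI\preceq H_k\preceq LI$. The errors satisfy
$$
p_{k+1}=p_k-hF_k+\zeta_k,\qquad q_{k+1}=e^{-\gamma\delta}q_k-he^{-\gamma(\delta-s_k)}F_k+\zeta_k',
$$
where
$$
\begin{aligned}
\zeta_k&=\frac1\gamma\int_0^\delta\nabla f(x_{k\delta+t})\,dt-h\nabla f(x_{t_k}),\\
\zeta_k'&=\frac1\gamma\int_0^\delta e^{-\gamma(\delta-t)}\nabla f(x_{k\delta+t})\,dt-he^{-\gamma(\delta-s_k)}\nabla f(x_{t_k}).
\end{aligned}
$$
Both have mean zero over $s_k$, given $B$ and the earlier times. They are therefore orthogonal to $p_k$ and $q_k$. Since $\|x_t-x_{t'}\|\le|t-t'|\sqrt d$ and $\|\nabla f(x_t)\|\le\sqrt{Ld}$,
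$$
\|r_k\|^2\le\frac{\mathcal E}{8L},\qquad\|\zeta_k\|^2\le h\mathcal E,\qquad\|\zeta_k'\|^2\le\frac{4h\gamma^2\mathcal E}L .
$$

For $F=Hz$ with $mI\preceq H\preceq LI$, polarization gives
$$
2\langle p,F\rangle\ge m|p|^2+|F|^2/L-L|p-z|^2 .
$$
We also have $2h^2\le h/\gamma^2$, $e^{-2\gamma\delta}\le1-h\gamma^2$ and $2|q||F|\le\gamma^2|q|^2/2+2|F|^2/\gamma^2$. Expanding the squares, $P_k=\|p_k\|^2$ and $Q_k=\|q_k\|^2$ satisfy
$$
P_{k+1}\le(1-hm)P_k-\frac h{2L}\|F_k\|^2+2hLQ_k+3h\mathcal E, \tag{5}
$$
$$
Q_{k+1}\le\Big(1-\frac{h\gamma^2}2\Big)Q_k+\frac{3h}{\gamma^2}\|F_k\|^2+\frac{8h\gamma^2\mathcal E}L. \tag{6}
$$
Add $8L/\gamma^2$ times (6) to (5). The coefficient of $\|F_k\|^2$ is nonpositive because $\gamma^4\ge81L^2$. Thus $V_k=P_k+8LQ_k/\gamma^2$ satisfies $V_{k+1}\le(1-hm)V_k+67h\mathcal E$, and
$$
P_k\le(1-hm)^k(P_0+Q_0)+67\mathcal E/m .
$$

Let $R_k=(1-hm)^k(P_0+Q_0)+140\mathcal E/m$. Inserting $\|F_k\|^2\le3L^2(P_k+Q_k+\|r_k\|^2)$ in (6) gives
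$$
Q_{k+1}\le\Big(1-\frac{h\gamma^2}3\Big)Q_k+\frac{h\gamma^2}9R_k .
$$
Since $m\le\gamma^2/9$, induction shows that $Q_k\le R_k$. Hence $\|p_n-q_n\|^2\le4R_n$. The claim follows because $P_0+Q_0\le Cd/m$. ∎

## 5 Proof of Theorem 1

Take $c_*\le1/2$ small and $C_*$ large. For every $f\in\mathcal F$, Theorem 8 gives
$$
m\|x^{(n)}-x_{n\delta}\|^2\le C(C_*^{-1}+c_*^3)\,\varepsilon^2\le\varepsilon^2/9 .
$$
Since $x_{n\delta}\sim\pi_f$, the sampler is accurate. If $J(f,g)\le\eta$, Corollary 7 gives
$$
m\|x_{n\delta}-y_{n\delta}\|^2\le C(c_*+C_*^{-1})\,\varepsilon^2\le\varepsilon^2/9 .
$$
By the triangle inequality, the outputs for $f$ and $g$ are within $\varepsilon/\sqrt m$ in $L^2$.

It remains to count the steps. With $\Gamma=\gamma/\sqrt L$,
$$
\frac\gamma{m\delta}\le C\kappa\big(\Gamma^2+\Gamma^{2/3}d^{1/3}\varepsilon^{-2/3}\big).
$$
If $\Gamma=3$, this is at most $C\kappa d^{1/3}\varepsilon^{-2/3}$. Otherwise the second term in parentheses is of order $\sqrt{d\eta}/\varepsilon^2$, and the first is of order $\eta/\varepsilon^2\le1$ times that. ∎

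## 6 Conclusion

With a shared seed, overdamped Langevin samples are as close as relative entropy predicts. Inertia adds the kinetic energy of the relative motion, which is sensitive to half a derivative of the change in potential. Varying the friction trades this sensitivity against speed, and in the range of Remark 4 no algorithm trades better, up to logarithms and the condition number.

Our two complexity bounds differ by a factor of $\kappa$ and by logarithms. They do not match for $\eta\ll\varepsilon^{8/3}d^{-1/3}$, where a faster sampler may take over. Identity (2) holds for jointly stationary solutions at any friction, but our estimates require $\gamma\ge2\sqrt L$.

## A Controlling the Relative Kinetic Energy

The following lemma is a two-sided, dimension-free relative of velocity averaging [18]. Its proof starts from a Bismut-type formula in the spirit of [19]. Write $\Lambda=\Lambda_f$ and $S=S_f$, and define
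$$
\mathcal B(\phi_1,\phi_2)=\int_0^\infty e^{-\gamma t}\,\mathbb E\langle\nabla\phi_1(x_0),\nabla\phi_2(x_t)\rangle\,dt .
$$

**Lemma 9.** *If $f$ satisfies (A) and $\gamma\ge2\sqrt L$, then every $u\in H^1(\pi_f)$ satisfies*
$$
\tfrac56S(u)-3\gamma\,\mathrm{Var}_{\pi_f}(u)\le\mathcal B(u,u)\le5S(u).
$$

**Proof.** We may assume that $u$ has mean zero. Let $K_t\phi(x)=\mathbb E[\phi(x_t)\mid x_0=x]$. The stationary process is reversible up to a sign change of the velocity, so $(x_0,x_t)$ and $(x_t,x_0)$ have the same law. Hence $\mathcal B$ is symmetric and $K_t$ is a self-adjoint contraction. We compute with smooth, compactly supported functions and extend by density.

**Step 1: Integration by parts.** Let $z$ be a deterministic path with $\ddot z+\gamma\dot z=0$. The shifted path $x_s+\theta z(s)$ solves the Langevin equation with the additional force $\nabla f(x_s+\theta z(s))-\nabla f(x_s)$, which is bounded on $[0,t]$.

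Remove this force by Girsanov's theorem, and undo the shift of $v_0$ by a ratio of Gaussian densities. After this reweighting, $\phi(x_t+\theta z(t))$ has conditional mean $K_t\phi(x_0+\theta z(0))$. Differentiating at $\theta=0$, which is justified because $\nabla^2f$ is bounded and continuous, gives
$$
\mathbb E[\langle\nabla\phi(x_t),z(t)\rangle\mid x_0]-\langle\nabla K_t\phi(x_0),z(0)\rangle
=\mathbb E\Big[\phi(x_t)\Big(\langle v_0,\dot z(0)\rangle+\int_0^t\frac{\langle\nabla^2f(x_s)z(s),dB_s\rangle}{\sqrt{2\gamma}}\Big)\Bigm|x_0\Big].
$$
For a vector $e$, take $z(s)=\frac{a(s)}{a(t)}e$, and then $z(s)=\big(1-\frac{a(s)}{a(t)}\big)e$. We obtain
$$
\mathbb E[\nabla\phi(x_t)\mid x_0]=\mathbb E\big[\phi(x_t)\big(v_0/a(t)+M_t\big)\mid x_0\big], \tag{7}
$$
$$
\nabla K_t\phi(x_0)=\mathbb E\big[\phi(x_t)\big(v_0/a(t)-M_t'\big)\mid x_0\big]. \tag{8}
$$
Here $M_t$ and $M_t'$ are Itô integrals. Given $(x_0,v_0)$, each has mean zero and covariance at most $\frac{L^2t}{2\gamma}I$.

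**Step 2: The main term.** Let $b(t)=\langle\phi_1,K_t\phi_2\rangle$. By stationarity and symmetry,
$$
b'(t)=-\mathbb E[\langle\nabla\phi_1(x_0),v_0\rangle\phi_2(x_t)],\qquad b(0)-b(t)=O(t^2).
$$
Insert (7) in $\mathcal B$ and integrate by parts in time. This gives $\mathcal B=\mathcal B_0+\mathcal B_1$, where
$$
\mathcal B_0(\phi_1,\phi_2)=\int_0^\infty\ell(t)\langle\phi_1,(1-K_t)\phi_2\rangle\,dt,\qquad
\ell(t)=-\frac d{dt}\frac1{a(t)}=\frac{\gamma^2}{4\sinh^2(\gamma t/2)}\le\frac1{t^2},
$$
and
$$
|\mathcal B_1(\phi_1,\phi_2)|\le\|\nabla\phi_1\|\,\|\phi_2\|\int_0^\infty e^{-\gamma t}L\sqrt{\frac t{2\gamma}}\,dt\le\frac16\|\nabla\phi_1\|\,\|\phi_2\|. \tag{9}
$$

**Step 3: Upper bound on $\mathcal B_0$.** We have
$$
\langle\phi,(1-K_t)\phi\rangle=\tfrac12\|\phi(x_t)-\phi(x_0)\|^2\le\min\big\{\tfrac12t^2\|\nabla\phi\|^2,\ 2\|\phi\|^2\big\}.
$$
Splitting $\phi$ spectrally at $\Lambda=4/t^2$ shows that $1-K_t\preceq\min\{t^2\Lambda,4\}$. Since $\int_0^\infty\min\{\lambda,4/t^2\}\,dt=4\sqrt\lambda$, we get $\mathcal B_0(u,u)\le4S(u)$.

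**Step 4: Lower bound on $\mathcal B_0$.** Put $\xi=1/a(t)$, so that $\ell(t)\,dt=-d\xi$. If $\xi\ge2\gamma$, then $\gamma t\le1$. The weight in (8) then has conditional mean zero and covariance at most $(\xi+\gamma)^2I$. By Cauchy–Schwarz,
$$
\|\nabla K_t\phi\|^2\le(\xi+\gamma)^2\big(\|\phi\|^2-\|K_t\phi\|^2\big).
$$
With $G=1+\Lambda/(\xi+\gamma)^2$, this says that $G^{1/2}K_t$ is a contraction. Taking adjoints gives $K_t^2\preceq G^{-1}$. The square root is operator monotone, so $K_t\preceq G^{-1/2}$. Moreover,
$$
\int_{3\gamma}^\infty\Big(1-\frac{\xi}{\sqrt{\xi^2+\lambda}}\Big)d\xi=\sqrt{9\gamma^2+\lambda}-3\gamma\ge\sqrt\lambda-3\gamma .
$$
The range $\xi<2\gamma$ contributes a nonnegative amount to $\mathcal B_0$. Therefore $\mathcal B_0(u,u)\ge S(u)-3\gamma\|u\|^2$.

**Step 5: The remainder.** The form $\mathcal B_1=\mathcal B-\mathcal B_0$ is symmetric. On the spectral subspace $\{m\le\Lambda\le j\}$, it is represented by a bounded self-adjoint operator $Y$. By (9), $Y\Lambda^{-1/2}$ has norm at most $1/6$.

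The self-adjoint operator $\Lambda^{-1/4}Y\Lambda^{-1/4}$ is similar to $Y\Lambda^{-1/2}$. Its norm equals its spectral radius, and so is also at most $1/6$. By the Poincaré inequality, the union of these subspaces is dense among mean-zero functions in $H^1$. Hence $|\mathcal B_1(u,u)|\le S(u)/6$. Steps 3 and 4 now give the lemma. ∎

## B Analysis of the Lower Bound

We hide a translation $\mu$ beneath a random ripple that barely changes the target but makes its gradients noisy. An accurate sampler must follow $\mu$, while a stable one must ignore the ripple. We show that doing both requires many queries.

**Proof of Theorem 3.** By scaling and restricting the class, take $m=1/2$ and $L=3/2$. Since $\sqrt{d\eta}/\varepsilon^2\le d$, we may assume $N\le d$.

**Step 1: Two reductions.** For all $f,g\in\mathcal F$,
$$
\mathbb E_\omega|A(f)-A(g)|^2\le C\varepsilon^2\big(1+J(f,g)/\eta\big). \tag{10}
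$$
To see this, suppose $J=J(f,g)>0$ and let $k=\lceil\sqrt{J/\eta}\rceil$. In the notation of Lemma 10, cut $[0,1]$ wherever $t$ or $(\Phi'(t)-\Phi'(0))/J$ is a multiple of $1/k$. There are at most $2k$ pieces, and the endpoints of each have divergence at most $J/k^2\le\eta$. The class $\mathcal F$ is convex, so (10) follows from the triangle inequality.

Next, project all outputs onto the ball of radius $R=C_0\sqrt d$, where $C_0$ is a large absolute constant. This preserves (10). Gaussian concentration gives $\mathbb E_{\pi_f}(|x|-R)_+^2\le Ce^{-d}\le C\varepsilon^2$, so the $W_2$ error remains at most $C\varepsilon$.

**Step 2: The instance.** Let $\chi(x)=\chi_0(|x|/R)$, where $\chi_0$ is a fixed smooth function with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Let $U$ be the smooth centered Gaussian field with covariance $e^{-|x-y|^2/2}$, and let $\mu\sim N(0,I/100)$ be independent of it. Define
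$$
f_\mu(x)=\frac{|x|^2}2-\chi(x)\langle\mu,x\rangle,\qquad g=f_\mu+\chi u,\qquad u(x)=\sqrt\eta\,U(x/r),
$$
where $r=(C_1\eta d\log d)^{1/4}$ and $C_1$ is a large absolute constant. For large $d$, we have $1\le r\le R$.

Consider the processes $U(x)$, $\partial_eU(x)$ and $\partial_e^2U(x)$, indexed by $|x|\le2R$ and $|e|=1$. They have variance at most $3$ and are $C$-Lipschitz in $L^2$. By Dudley's bound and Gaussian concentration, there is an event $\mathcal G$ of probability at least $1-Ce^{-cd}$ on which all three are bounded by $C\sqrt{d\log d}$ and $|\mu|\le\sqrt d/5$.

On $\mathcal G$, the Hessians of $\chi\langle\mu,\cdot\rangle$ and $\chi u$ have operator norms at most $C/C_0$ and $C/\sqrt{C_1}$. Choose $C_0$ and then $C_1$ so that both are at most $1/4$. Also $|\nabla g(0)|\le\sqrt d/5+Cr\le\sqrt{d/2}$. Thus $f_\mu,g\in\mathcal F$ on $\mathcal G$.

The function $\varphi(t)=\log\mathbb E_{\pi_{f_\mu}}e^{-t\chi u}$ is convex and vanishes at $0$. Hence
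$$
J(f_\mu,g)=\varphi'(1)-\varphi'(0)\le\varphi(2)-2\varphi'(0).
$$
Averaging over $U$, we have $\mathbb E\varphi'(0)=0$, and $\mathbb E\varphi(2)\le2\eta$ by Jensen's inequality. Therefore
$$
\mathbb EJ(f_\mu,g)\le2\eta. \tag{11}
$$

**Step 3: The output follows $\mu$.** Let $\bar\mu$ be the projection of $\mu$ onto the ball of radius $\sqrt d/5$, and put $T_0(\mu)=A(f_{\bar\mu},\omega)$. Lemma 10 and the Poincaré inequality give $J(f_{\bar\mu},f_{\bar\mu'})\le C|\mu-\mu'|^2$. By (10),
$$
\mathbb E_\omega|T_0(\mu)-T_0(\mu')|^2\le C\varepsilon^2\big(1+|\mu-\mu'|^2/\eta\big).
$$
Smooth this map by setting $T(\mu)=\mathbb E_ZT_0(\mu+\sqrt{\eta/d}\,Z)$, where $Z\sim N(0,I)$. Then
$$
\nabla T(\mu)=\sqrt{d/\eta}\;\mathbb E_Z\big[\big(T_0(\mu+\sqrt{\eta/d}\,Z)-T_0(\mu)\big)Z^\top\big].
$$
The inequalities of Jensen and Bessel give, for every $\mu$,
$$
\mathbb E_\omega|T-T_0|^2\le C\varepsilon^2,\qquad\mathbb E_\omega|\nabla T|_F^2\le C\varepsilon^2d/\eta. \tag{12}
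$$

The gradients of $f_{\bar\mu}$ and $|x-\bar\mu|^2/2$ agree for $|x|\le R$ and differ by at most $C\sqrt d$ elsewhere. The Talagrand and log-Sobolev inequalities therefore give
$$
W_2\big(\pi_{f_{\bar\mu}},N(\bar\mu,I)\big)\le C\sqrt d\,e^{-cd}\le\varepsilon .
$$
With accuracy and (12), this shows that $|\mathbb E_\omega T(\mu)-\bar\mu|\le C\varepsilon$. Gaussian integration by parts now yields, for large $d$,
$$
\mathbb E\operatorname{tr}\nabla T(\mu)=100\,\mathbb E\langle T(\mu),\mu\rangle\ge100\,\mathbb E\langle\bar\mu,\mu\rangle-C\varepsilon\sqrt d\ge d/2. \tag{13}
$$

Run $A$ on $g$ with the same seed. Stop it and return $0$ if it does not finish within $d^4$ queries. Call the output $\hat A$ and the number of queries $\nu$. Then $\mathbb E\nu\le N+1/d$. For each admissible $g$, the probability of a forced stop is at most $d^{-3}$. By (10)–(12),
$$
\mathbb E|\hat A-T(\mu)|^2\le C\varepsilon^2+CR^2\big(e^{-cd}+d^{-3}\big)\le C\varepsilon^2. \tag{14}
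$$

**Step 4: The queries reveal little about $\mu$.** The oracle's answer at $x$ can be computed from the value and gradient of $W=u-\langle\mu,\cdot\rangle$ at $x$. Let the transcript $\mathcal T$ consist of $\omega$ and these data at the query points $x_1,\dots,x_\nu$.

Given $\omega$, each query point and each decision to stop depends only on earlier answers. Each answer is a linear function of the Gaussian pair $(\mu,U)$. By induction, the conditional law of $\mu$ given $\mathcal T$ is the Gaussian law that we would obtain if the realized points had been fixed in advance.

Fix such points. Let $\Pi$ be the projection onto the orthogonal complement of their span, and let $e$ run over an orthonormal basis of its range. Differentiating the covariance of $U$ shows that the blocks
$$
\big(\langle e,\mu\rangle,\ \partial_eu(x_1),\dots,\partial_eu(x_\nu)\big)
$$
are independent of one another, of $(I-\Pi)\mu$, and of the remaining observations. Moreover,
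$$
\mathrm{Cov}\big(\partial_eu(x_i),\partial_eu(x_j)\big)=s^2e^{-|x_i-x_j|^2/2r^2},\qquad s^2=\eta/r^2 .
$$
The conditional variance $\sigma^2$ of $\langle e,\mu\rangle$ is the error of its best linear estimate from the numbers $\partial_eW(x_i)$. Let $t$ denote the sum of the weights, up to sign. Lemma 11 gives
$$
\sigma^2\ge\min_t\Big\{\frac{(1-t)^2}{100}+\frac{s^2t^2}\nu\Big\}=\Big(100+\frac\nu{s^2}\Big)^{-1}.
$$
The final bound also holds when $\nu=0$.

**Step 5: Conclusion.** Both $\hat A$ and the function $T$ are determined by $\mathcal T$. Gaussian integration by parts under the conditional law gives
$$
\mathbb E[\operatorname{tr}(\Pi\nabla T)\mid\mathcal T]
=\sigma^{-2}\,\mathbb E\big[\langle T-\hat A,\ \Pi(\mu-\mathbb E[\mu\mid\mathcal T])\rangle\mid\mathcal T\big]
\le\frac{\sqrt d}\sigma\,\mathbb E\big[|T-\hat A|^2\mid\mathcal T\big]^{1/2}.
$$
The projection $I-\Pi$ has rank at most $\nu$, so $\operatorname{tr}((I-\Pi)\nabla T)\le\sqrt\nu\,|\nabla T|_F$. Take expectations and use Cauchy–Schwarz with (12)–(14):
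$$
\frac d2\le C\varepsilon\sqrt{d\Big(100+\frac{\mathbb E\nu}{s^2}\Big)}+C\varepsilon\sqrt{\frac{d\,\mathbb E\nu}\eta}.
$$
Since $s^2\le\eta$ and $\varepsilon\le1$, for large $d$ this forces
$$
N+\frac1d\ \ge\ \mathbb E\nu\ \ge\ \frac{c\,ds^2}{\varepsilon^2}=\frac c{\varepsilon^2}\sqrt{\frac{d\eta}{C_1\log d}} .
$$
The right side is at least $c/\sqrt{\log d}$, so the term $1/d$ can be absorbed. ∎

## C Technical Results

**Lemma 10.** *Let $f$ satisfy (A), and suppose that either $f+u$ satisfies (A) or $u$ is bounded. Put $f_t=f+tu$ and $\Phi(t)=\log\int e^{-f_t}$. For $0\le s\le t\le1$,*
$$
\Phi''(t)=\mathrm{Var}_{\pi_{f_t}}(u),\qquad J(f_s,f_t)=(t-s)\big(\Phi'(t)-\Phi'(s)\big).
$$

**Proof.** Differentiation under the integral gives $\Phi'(t)=-\mathbb E_{\pi_{f_t}}u$ and the formula for $\Phi''$. The second identity follows from the definition of $J$, since $f_t-f_s=(t-s)u$. ∎

The last lemma is a case of Vybíral's variant of the Schur product theorem [20].

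**Lemma 11.** *For all $r>0$, all points $x_1,\dots,x_n$ and all real weights $\alpha_1,\dots,\alpha_n$,*
$$
\sum_{i,j}\alpha_i\alpha_je^{-|x_i-x_j|^2/2r^2}\ge\frac1n\Big(\sum_i\alpha_i\Big)^2 .
$$

**Proof.** The Gaussian kernel is positive definite, so there are unit vectors $b_i\in\mathbb R^n$ with $\langle b_i,b_j\rangle=e^{-|x_i-x_j|^2/4r^2}$. Let $M=\sum_i\alpha_ib_ib_i^\top$. The left side equals $|M|_F^2$, which is at least $(\operatorname{tr}M)^2/n$. ∎
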